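# Learning dissipative dynamics without an invariant manifold: smooth charts, kernel forecasts and an exact polynomial latent ODE

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric methods for learning dynamics assume that the states lie on a smooth low-dimensional manifold. For some dissipative partial differential equations no such manifold exists, and for planar Navier–Stokes flow its existence is unknown. We prove a substitute that holds for every compact invariant set of a smooth map with compact derivative on a Hilbert space. At resolution $\epsilon$, the set is covered by $\epsilon^{-h/\lambda_k-o(1)}$ smooth charts of dimension $k$, where $h$ is the entropy and $\lambda_k\to\infty$ is a contraction rate. The exponent is sharp and does not depend on the order of smoothness. We draw two consequences. First, local kernel ridge regression along any single time series is accurate to any prescribed power of the sample size, at all but a vanishing fraction of the times. Second, the dynamics has an exact latent model, valid for all future time, whose equation is polynomial and whose encoder and decoder are continuous. Uncoupled copies of one fixed ODE in $\mathbb R^9$ serve for all such systems. The proof extends the Yomdin–Newhouse–Buzzi entropy theory to infinite dimensions, and all results apply to the two-dimensional Navier–Stokes equations at every Reynolds number.

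## 1 Introduction

This paper concerns the geometric hypothesis behind data-driven models of high-dimensional dynamics. Huang et al. (2025) learn a vector field on an unknown manifold by kernel ridge regression and local polynomial charts. They test the method on a cavity flow, the Kuramoto–Sivashinsky equation and a reaction–diffusion system. Their analysis assumes a smooth finite-dimensional manifold and independent samples, and it leaves time series data open. Several of the methods they compare with encode the state in a latent space and fit an ODE there, either neural (Regazzoni et al., 2024) or polynomial (Callaham et al., 2022).

Attractor theory does not supply the structure that either approach assumes. The attractors of these equations have finite box-counting dimension, but a manifold containing the attractor is known only under a spectral gap condition or other special structure (Zelik, 2022). There are smooth parabolic equations whose attractors lie in no finite-dimensional log-Lipschitz manifold (Eden et al., 2011). The classical reduction by projection gives a vector field that is only Hölder continuous. So it is unclear whether high-order charts can be accurate on such an attractor, and whether a smooth latent ODE can be exact.

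**Contribution.** We answer both questions affirmatively, without a spectral gap, hyperbolicity or mixing.

1. We bound the number of smooth $k$-dimensional charts needed to resolve the attractor, with a sharp exponent (Theorem 2.1). The same argument shows that the entropy at small scales vanishes, so a measure of maximal entropy exists (Theorem 2.2).
2. We prove that local kernel ridge regression converges at any prescribed polynomial rate along an arbitrary time series, apart from a vanishing fraction of the times (Theorem 3.1).
3. We characterize the flows that have an exact smooth latent model, and show that copies of one polynomial ODE serve for all of them (Theorem 3.2). They include two-dimensional Navier–Stokes flow on its attractor.

**Paper organization.** Section 2 states the geometric results, and Section 3 states their consequences for learning. Section 4 discusses earlier work. Section 5 verifies the hypotheses for the three equations above, and Section 6 concludes. The proofs are in four appendices.

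## 2 Smooth charts on attractors

**Assumption 2.1.** *$\mathcal A$ is a nonempty compact subset of a real separable Hilbert space $H$. The map $S$ is $C^\infty$ from a neighborhood of $\mathcal A$ to $H$ and satisfies $S(\mathcal A)=\mathcal A$. The derivative $DS(x)$ is compact for every $x\in\mathcal A$.*

One should think of $S$ as the solution operator over one time step. It is classical (Mallet-Paret, 1976), and reproved in Appendix B.1, that for some $d_B<\infty$,

$$\mathcal A\text{ is covered by }C\rho^{-d_B}\text{ balls of radius }\rho\text{ centered in }\mathcal A,\qquad 0<\rho\le1. \tag{1}$$

Since $S$ is Lipschitz on $\mathcal A$, its topological entropy $h$ is finite.

### 2.1 The number of charts

Let $Q_k=(-1,1)^k$. For a $C^r$ map $\sigma$ on $Q_k$, write $\|\sigma\|_r=\max_{1\le j\le r}\sup_u\|D^j\sigma(u)\|$.

**Definition 2.1.** *A $(k,r)$-chart is a $C^r$ map $\sigma:Q_k\to H$ with $\|\sigma\|_r\le1$. It need not be injective. Let $N_{k,r}(\epsilon)$ be the least number of such charts whose images come within $\epsilon$ of every point of $\mathcal A$.*

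Let $s_1\ge s_2\ge\cdots$ denote singular values, and put

$$\lambda_k=\liminf_{T\to\infty}\ -\frac1T\log\sup_{x\in\mathcal A}s_{k+1}\big(DS^T(x)\big).$$

This is the rate at which all but $k$ directions contract.

**Theorem 2.1.** *Under Assumption 2.1, $\lambda_k\to\infty$ as $k\to\infty$. If $k\ge1$ and $\lambda_k>0$, then for every $r\ge1$,*

$$\limsup_{\epsilon\to0}\frac{\log N_{k,r}(\epsilon)}{\log(1/\epsilon)}\le\frac h{\lambda_k}. \tag{2}$$

See Appendix B for the proof. The essential feature is that neither $k$ nor the exponent depends on $r$. Finite box dimension alone does not give this. The conclusion implies that linear widths decay faster than every power (Lemma C.1), which fails for the set $\{0\}\cup\{e_j/j:j\ge1\}$ with $e_j$ orthonormal.

The bound is attained for every $k$. Take a product of $k$ Smale solenoids, each of degree two with conformal contraction $e^{-\lambda}$. Then $h=k\log2$, $\lambda_k=\lambda$, and the box dimension is $k+h/\lambda$. The points within $\epsilon$ of one chart are covered by $C\epsilon^{-k}$ balls of radius $2\epsilon$, so equality holds in (2).

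### 2.2 Entropy at small scales

For $x\in\mathcal A$, let $\Gamma_\epsilon(x)=\{y\in\mathcal A:|S^ty-S^tx|\le\epsilon\text{ for all }t\ge0\}$. Let $n(T,\delta,Y)$ be the largest size of a subset of $Y$ in which any two orbits are more than $\delta$ apart at some time $0\le t\le T$. The *tail entropy* is

$$h^*=\lim_{\epsilon\to0}\ \sup_{x\in\mathcal A}\ \lim_{\delta\to0}\ \limsup_{T\to\infty}\frac1T\log n\big(T,\delta,\Gamma_\epsilon(x)\big).$$

A *symbolic extension* of a homeomorphism $\varphi:X\to X$ is a closed shift-invariant set $\Sigma$ of two-sided sequences over a finite alphabet, together with a continuous surjection $\pi:\Sigma\to X$ that carries the shift to $\varphi$.

**Theorem 2.2.** *Under Assumption 2.1, $h^*=0$. Consequently, entropy is upper semicontinuous on the invariant probability measures of $S|_{\mathcal A}$, and a measure of maximal entropy exists. If $S|_{\mathcal A}$ is injective, it has a symbolic extension.*

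We prove $h^*=0$ in Appendix B. The consequences are published results for compact metric spaces: $h^*=0$ implies upper semicontinuity (Misiurewicz, 1976), and a homeomorphism with $h^*=0$ has a symbolic extension (Boyle et al., 2002).

## 3 Learning and representing the dynamics

### 3.1 Convergence theory for one time series

Let $f$ be a $C^\infty$ map from a neighborhood of $\mathcal A$ to a Hilbert space, and let $x_1,\dots,x_N$ be arbitrary points of $\mathcal A$. We predict $f(x_t)$ from $x_t$ and the earlier pairs $(x_i,f(x_i))$. With $f=S$ and $x_{i+1}=Sx_i$, this is forecasting along a trajectory.

Fix $\alpha,\beta>0$. We use the kernel $\kappa(x,x')=\exp(-|x-x'|^2/2)$, the ridge parameter $\mu=N^{-2\beta-2}$, and the earlier neighbors $J_t=\{i<t:|x_i-x_t|\le N^{-\alpha}\}$. The prediction is

$$\hat f_t=\sum_{i\in J_t}w_if(x_i),\qquad \mathbf w=(\mathbf K+\mu\mathbf I)^{-1}\mathbf k, \tag{3}$$

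where $\mathbf K=(\kappa(x_i,x_j))_{i,j\in J_t}$ and $\mathbf k=(\kappa(x_i,x_t))_{i\in J_t}$. An empty sum is zero.

**Theorem 3.1.** *Under Assumption 2.1, there is a constant $C$, independent of $N$ and of the points, such that*

$$|\hat f_t-f(x_t)|\le CN^{-\beta}$$

*for all but at most $CN^{\alpha(d_B+1)}$ indices $t\le N$.*

See Appendix C for the proof. One may take $\beta$ arbitrarily large and $\alpha$ arbitrarily small. Some exceptional times are unavoidable, since a trajectory may enter a new region at any moment. The estimator uses only distances between snapshots.

### 3.2 An exact polynomial latent model

**Definition 3.1.** *Let $(\phi_t)_{t\in\mathbb R}$ be a continuous flow on a compact set $X\subset H$. An exact latent model consists of a $C^\infty$ vector field on some $\mathbb R^n$, with flow $\psi_t$, and continuous maps $\mathcal E:X\to\mathbb R^n$ and $\mathcal D:\mathbb R^n\to H$. We require that the forward solutions from $\mathcal E(X)$ stay in one bounded set, and that*

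$$\mathcal D\big(\psi_t(\mathcal E(x))\big)=\phi_t(x)\qquad\text{for all }x\in X,\ t\ge0. \tag{4}$$

Thus one encodes once, integrates, and decodes. Boundedness is essential. Without it, the latent state could store $x$ and $t$ and leave the evolution to the decoder.

**Theorem 3.2.** *There is a polynomial vector field $\mathbf g$ on $\mathbb R^9$, with rational coefficients, with the following property. For a continuous flow on a compact set $X\subset H$ of covering dimension $d<\infty$, these statements are equivalent.*

1. *The flow has an exact latent model.*
2. *The map $\phi_1$ has a symbolic extension.*
3. *The flow has an exact latent model whose ODE consists of $4d+3$ uncoupled copies of $\dot{\mathbf z}=\mathbf g(\mathbf z)$.*

*They hold whenever $X=\mathcal A$ and $\phi_1=S|_{\mathcal A}$ satisfy Assumption 2.1.*

See Appendix D for the proof. Smoothness of $S$ cannot be replaced by finite dimensionality. There are $C^1$ surface diffeomorphisms with no symbolic extension (Downarowicz & Newhouse, 2005), and their suspension flows have no exact latent model in any dimension.

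The theorem also limits what a fitted latent equation can mean. The same equation fits every smooth flow of dimension $d$ exactly. So an exact fit in the sense of (4) does not identify the physics, unless further conditions are placed on the encoder and decoder.

## 4 Related work

**Reduction of attractors.** Zelik (2022) surveys inertial manifolds. A recent preprint (arXiv:2612.41580) constructs them for Navier–Stokes flow on the sphere, and we know of no such result for bounded planar domains. Approximate inertial manifolds use one chart whose dimension grows as $\epsilon\to0$ (Debussche & Temam, 1994). Theorem 2.1 instead fixes the dimension and counts the charts, as the atlas method of Floryan & Graham (2022) does in practice.

Pinto de Moura et al. (2010) obtain a conjugate ODE with a log-Lipschitz field, assuming that $\mathcal A-\mathcal A$ has finite Assouad dimension and that the original field is Lipschitz on $\mathcal A$. Eden et al. (2011) ask whether an attractor is always the projection of a better-behaved extension. Theorem 3.2 gives an extension with polynomial dynamics. Its factor map is only continuous, so it does not settle their question as posed.

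**Smooth entropy theory.** In finite dimensions, Theorem 2.2 is due to Buzzi (1997), following Yomdin (1987) and Newhouse (1989). Our Lemmas A.1 and A.2 adapt Yomdin's reparametrization argument and his quantitative Sard theorem (Yomdin & Comte, 2004). The finite-dimensional proof starts by covering the phase space with finite-dimensional charts. Lemma B.1 is the new step that replaces this. We know of no earlier version of Theorems 2.1 or 2.2 in infinite dimensions.

**Kernel methods.** Hamm & Steinwart (2021) prove rates in terms of box dimension, for independent data in a fixed Euclidean space. Fast decay of linear widths was known for attractors that consist of smooth functions (Friz & Robinson, 1999). Lemma C.1 needs no spatial smoothness. The determinant argument in Appendix C is standard (Srinivas et al., 2010).

**Universal equations.** Bournez & Pouly (2020) give one polynomial ODE whose solutions approximate any continuous function of time, without a bound on the internal state. Our oscillator is a version of the Smale–Williams solenoid. Our encoder borrows the construction of the inner functions in Kolmogorov's superposition theorem, in the form given by Ostrand (1965).

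## 5 Examples

A $C^\infty$ flow on a closed manifold $M\subset\mathbb R^n$ satisfies Assumption 2.1, once its vector field is extended to $\mathbb R^n$. This is the setting of Huang et al. (2025) in the smooth case.

Next, consider $\dot u+Lu=F(u)$ on a Hilbert space $H_0$. Suppose that $L$ is positive and self-adjoint with compact inverse, and that $F$ is a continuous polynomial map from $H=D(L^{3/4})$ to $H_0$. The time-one map is $C^\infty$ on its open domain in $H$ (Henry, 1981, §3.4). Its derivative maps $H$ boundedly into $D(L^{7/8})$, and is therefore compact. So Assumption 2.1 holds on every compact invariant set. Solutions are analytic in time, which gives backward uniqueness and hence a flow on that set.

This class includes the periodic Kuramoto–Sivashinsky equation and planar reaction–diffusion systems with polynomial reaction terms. It also includes the Navier–Stokes equations in a smooth bounded planar domain, driven by a steady $L^2$ force or by a smooth steady tangential motion of the wall. The latter is an idealized cavity flow. For the existence and regularity of the global attractor, see Temam (1997, Ch. III).

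**Corollary 5.1.** *For these Navier–Stokes equations, at every positive viscosity, Theorems 2.1, 2.2 and 3.1 hold on the global attractor. The flow on the attractor has an exact polynomial latent model.*

## 6 Conclusions

A smooth dissipative system need not have an invariant manifold, but its attractor is always resolved by few smooth charts. This is enough for kernel regression of arbitrarily high order along one trajectory, and for an exact polynomial latent equation.

The results have limits. Theorem 3.1 assumes noiseless data, and its constants are not explicit. In Theorem 3.2 we claim no modulus of continuity for the encoder or decoder, the encoder is not a conjugacy, and exactness need not survive perturbation of the latent state. We do not know whether planar Navier–Stokes flow has a smooth latent ODE with a Hölder decoder.

## References

- O. Bournez and A. Pouly. A universal ordinary differential equation. *Log. Methods Comput. Sci.* 16, 2020.
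- M. Boyle, D. Fiebig and U. Fiebig. Residual entropy, conditional entropy and subshift covers. *Forum Math.* 14, 2002.
- D. Burguet. A proof of Yomdin–Gromov's algebraic lemma. *Israel J. Math.* 168, 2008.
- J. Buzzi. Intrinsic ergodicity of smooth interval maps. *Israel J. Math.* 100, 1997.
- J. Callaham, S. Brunton and J.-C. Loiseau. On the role of nonlinear correlations in reduced-order modelling. *J. Fluid Mech.* 938, 2022.
- A. Debussche and R. Temam. Convergent families of approximate inertial manifolds. *J. Math. Pures Appl.* 73, 1994.
- T. Downarowicz and S. Newhouse. Symbolic extensions and smooth dynamical systems. *Invent. Math.* 160, 2005.
- A. Eden, V. Kalantarov and S. Zelik. Counterexamples to the regularity of Mañé projections and global attractors. arXiv:1108.0217, 2011.
- D. Floryan and M. Graham. Data-driven discovery of intrinsic dynamics. *Nat. Mach. Intell.* 4, 2022.
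- P. Friz and J. Robinson. Smooth attractors have zero "thickness". *J. Math. Anal. Appl.* 240, 1999.
- M. Gromov. Entropy, homology and semialgebraic geometry. *Astérisque* 145–146, 1987.
- T. Hamm and I. Steinwart. Adaptive learning rates for support vector machines working on data with low intrinsic dimension. *Ann. Statist.* 49, 2021.
- D. Henry. *Geometric Theory of Semilinear Parabolic Equations.* Springer, 1981.
- D. Huang, H. He, J. Harlim and Y. Li. Learning vector fields of differential equations on manifolds with geometrically constrained operator-valued kernels. *ICLR*, 2025.
- *Inertial manifolds for higher-order equations on the circle and the Navier–Stokes equations on the sphere.* arXiv:2612.41580.
- J. Mallet-Paret. Negatively invariant sets of compact maps and an extension of a theorem of Cartwright. *J. Differential Equations* 22, 1976.
- M. Misiurewicz. Topological conditional entropy. *Studia Math.* 55, 1976.
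- S. Newhouse. Continuity properties of entropy. *Ann. of Math.* 129, 1989.
- P. Ostrand. Dimension of metric spaces and Hilbert's problem 13. *Bull. Amer. Math. Soc.* 71, 1965.
- J. Pila and A. Wilkie. The rational points of a definable set. *Duke Math. J.* 133, 2006.
- E. Pinto de Moura, J. Robinson and J. Sánchez-Gabites. Embedding of global attractors and their dynamics. arXiv:1008.2329, 2010.
- F. Regazzoni, S. Pagani, M. Salvador, L. Dede' and A. Quarteroni. Learning the intrinsic dynamics of spatio-temporal processes through Latent Dynamics Networks. *Nat. Commun.* 15, 2024.
- N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting. *ICML*, 2010.
- R. Temam. *Infinite-Dimensional Dynamical Systems in Mechanics and Physics*, 2nd ed. Springer, 1997.
- Y. Yomdin. Volume growth and entropy. *Israel J. Math.* 57, 1987.
- Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis.* Springer, 2004.
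- S. Zelik. Attractors. Then and now. arXiv:2208.12101, 2022.

## A Local parameterization in Hilbert space

Semialgebraic sets have *bounded complexity* if the ambient dimension and the number and degrees of the defining polynomials are bounded. The coefficients are arbitrary. We use three published facts, whose constants depend only on these bounds and on $r$.

- **(S1)** A semialgebraic set $Y\subset[-2,2]^n$ of dimension at most $k$ is the union of the images of boundedly many $C^r$ maps $\theta:Q_k\to Y$ with $\|\theta\|_r\le1$ (Gromov, 1987; Pila & Wilkie, 2006; Burguet, 2008).
- **(S2)** Projections preserve bounded complexity. A semialgebraic subset of $\mathbb R^k\times\mathbb R^K$ splits into boundedly many cells, each having connected fibers and a section over its projection to $\mathbb R^k$. The cells and sections have bounded complexity. This is cylindrical decomposition.
- **(S3)** Two points of a connected semialgebraic subset of $Q_K$ are joined within it by a piecewise smooth path of bounded length (Yomdin & Comte, 2004, Ch. 4).

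For an integer $\ell\ge1$, the cube $Q_K$ is covered by the images of at most $(2\ell)^K$ affine maps $\varsigma:Q_K\to Q_K$ with linear part $I/\ell$. We call composition with these maps *subdivision*. It divides the $j$th derivative by $\ell^j$.

Let $R\ge2$, let $f:Q_K\to H$ be $C^R$ with $\|D^Rf\|\le M$, and let $0<\delta\le M$. Take $\ell=\lceil C(M/\delta)^{1/R}\rceil$, with $C=C(K,R)\ge\sqrt K$ large. On each of the $O((M/\delta)^{K/R})$ pieces, Taylor's formula gives

$$f\circ\varsigma=P+e,\qquad \sup|e|\le\delta,\qquad\|e\|_R\le\delta, \tag{5}$$

where $P$ is the Taylor polynomial of degree $R-1$ at $0$. Its coefficients span a subspace of dimension at most $R^K$. For this reason the dimension of $H$ does not enter below.

**Lemma A.1.** *There is $C_0=C_0(K,R)$ such that, if $\|D^Rf\|\le M$ and $M\ge1$, the set $\{|f|\le1\}$ is covered by the images of at most $C_0M^{K/R}$ maps $\theta:Q_K\to Q_K$ of class $C^R$ with $\|D\theta\|\le1$ and $\|f\circ\theta\|_R\le1$.*

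*Proof.* Use (5) with $\delta=1$. Then $|f\circ\varsigma|\le1$ implies $|P|\le2$. Apply (S1) to the graph of $P$ over $\{u\in Q_K:|P(u)|\le2\}$. This covers the latter set by boundedly many maps $\theta'$ with $\|\theta'\|_R\le1$ and $\|P\circ\theta'\|_R\le1$. The chain rule bounds $\|e\circ\theta'\|_R$, and hence $\|f\circ\varsigma\circ\theta'\|_R$, in terms of $K$ and $R$. One more subdivision reduces this bound to one. $\square$

**Lemma A.2.** *Given $K,R,k,r$ with $R\ge2$, there is $C$ with the following property. For every $(K,R)$-chart $F$ and $0<\delta\le1$, the set $F(\{u:s_{k+1}(DF(u))\le\delta\})$ lies within $C\delta$ of the images of at most $C\delta^{-K/R}$ charts of type $(k,r)$.*

*Proof.* Use (5) with $M=1$, and work on one piece. After a translation, $P$ maps $Q_K$ into the ball of radius two in a subspace $\mathbb R^n\subset H$ with $n\le R^K$. At the points of interest, $s_{k+1}(DP)\le2\delta$.

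At such a point $u$, the map $DP(u)$ is within $2\delta$ of a linear map whose range $W$ has dimension at most $k$. Some projection $\pi_I$ onto at most $k$ coordinates satisfies $|w|\le C|\pi_Iw|$ on $W$, with $C$ depending only on $n$. Hence

$$|DP(u)v|\le C\big(|\pi_IDP(u)v|+\delta|v|\big)\quad\text{for all }v. \tag{6}$$

Let $Z_I\subset Q_K$ be the set where (6) holds. It has bounded complexity. Decompose $\{(\pi_IP(u),u):u\in Z_I\}$ into cells by (S2).

Two points in a fiber of a cell are joined within that fiber by a path of bounded length. Along the path $\pi_IP$ is constant, so by (6) the value of $P$ changes by at most $C\delta$. Therefore $P(Z_I)$ lies within $C\delta$ of the images under $P$ of the sections. These images have dimension at most $k$ and bounded complexity. Apply (S1) to them, and sum over $I$ and the pieces. $\square$

## B Proofs of Theorems 2.1 and 2.2

### B.1 Basic estimates

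By compactness, there is $\Lambda\ge2$ such that $\|DS\|\le\Lambda/2$ near $\mathcal A$. For each $r$, the derivatives up to order $r$ are bounded on some uniform neighborhood of $\mathcal A$. If $\sigma$ takes values there and $\|\sigma\|_r\le1$, the chain rule gives

$$\|S\circ\sigma\|_r\le(\Lambda/2)\|\sigma\|_r+C_r\|\sigma\|_r^2.$$

So there is $\delta_r\in(0,1)$ with the following property. If $x\in\mathcal A$, $\sup|\sigma-x|\le a$, $\|\sigma\|_r\le a$ and $\Lambda^Ta<\delta_r$, then

$$\sup|S^t\circ\sigma-S^tx|\le\Lambda^ta,\qquad\|S^t\circ\sigma\|_r\le\Lambda^t\|\sigma\|_r\qquad(0\le t\le T). \tag{7}$$

Note that $\Lambda$ does not depend on $r$. Telescoping the product of derivatives also gives

$$\|DS^T(y)-DS^T(x)\|\le C\Lambda^{2T}|y-x|\quad\text{if }x\in\mathcal A,\ \Lambda^T|y-x|<\delta_2. \tag{8}$$

The operators $DS(x)$, $x\in\mathcal A$, form a norm-compact family of compact operators. So there is $J$ such that each maps the unit ball into $J$ balls of radius $1/8$. For small $\rho$, the set $S(B(x,\rho))$ is then covered by $J$ balls of radius $\rho/4$. Its intersection with $\mathcal A$ is covered by $J$ balls of radius $\rho/2$ centered in $\mathcal A$. Since $S(\mathcal A)=\mathcal A$, iteration proves (1).

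The same compactness shows that $\bar s_j=\sup_xs_j(DS(x))\to0$. Products of leading singular values are submultiplicative, so

$$s_m(DS^T(x))\le(\bar s_1\cdots\bar s_m)^{T/m}. \tag{9}$$

The geometric means $(\bar s_1\cdots\bar s_m)^{1/m}$ tend to zero. Hence $\lambda_k\to\infty$.

### B.2 A first atlas

**Lemma B.1.** *For every $\gamma>0$ there is $K$ such that, for every $r$, $N_{K,r}(\epsilon)\le\epsilon^{-\gamma}$ for all sufficiently small $\epsilon$.*

*Proof.* We follow a small ball through $q$ time intervals. In each interval we add a fixed number of coordinates and gain a fixed power of the radius in accuracy.

Fix an integer $q\ge4$ with $2d_B/q<\gamma$. By (9), there is $m$ such that $s_{m+1}(DS^\tau(x))\le\Lambda^{-4q\tau}$ for all $x\in\mathcal A$ and $\tau\ge1$. Let $\tau$ be large and put $\rho=\Lambda^{-4q\tau}$. Constants below may depend on $q,m,r$, but not on $\tau$ or $x$.

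Fix $x\in\mathcal A$, and write $x_j=S^{j\tau}x$ and $\eta_j=\rho^{1+j/2}$. For $0\le j\le q$ we construct smooth maps $\sigma_j:Q_{jm}\to H$ such that:

- (a) $\sup|\sigma_j-x_j|$ and $\|\sigma_j\|_r$ are at most $C\Lambda^{j\tau}\rho$, which is at most $C\rho^{3/4}$;
- (b) every point of $S^{j\tau}(B(x,\rho))$ has the form $\sigma_j(u)+b$ with $|b|\le\eta_j$.

Start with the constant map $\sigma_0=x$. Given $\sigma_j$, truncate the singular value decomposition to write

$$DS^\tau(x_j)=L+L',\qquad\operatorname{rank}L\le m,\quad\|L\|\le\Lambda^\tau/2,\quad\|L'\|\le\rho.$$

Let $\iota:\mathbb R^m\to H$ be a linear map taking the unit ball onto the unit ball of the range of $L$. Define

$$\sigma_{j+1}(u,v)=S^\tau(\sigma_j(u))+\Lambda^\tau\eta_j\,\iota v.$$

Property (a) follows from (7). For (b), let $y=\sigma_j(u)+b$ with $|b|\le\eta_j$. The segment from $\sigma_j(u)$ to $y$ lies within $C\rho^{3/4}$ of $x_j$. Since $\Lambda^{2\tau}\le\rho^{-1/8}$, estimate (8) gives, for large $\tau$,

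$$|S^\tau y-S^\tau\sigma_j(u)-Lb|\le\big(\rho+C\Lambda^{2\tau}\rho^{3/4}\big)\eta_j\le\rho^{1/2}\eta_j=\eta_{j+1}.$$

Also $Lb=\Lambda^\tau\eta_j\,\iota v$ for some $|v|\le1/2$. This proves (b).

For large $\tau$, the map $\sigma_q$ is a $(qm,r)$-chart. Cover $\mathcal A$ as in (1) and use $S^{q\tau}\mathcal A=\mathcal A$. This gives

$$N_{qm,r}(\rho^{q/2})\le C\rho^{-d_B}.$$

The values of $\rho$ form a geometric sequence, so the lemma follows with $K=qm$. $\square$

### B.3 Charts along an orbit

Write $B_T(x,\epsilon)=\{y\in\mathcal A:|S^ty-S^tx|\le\epsilon\text{ for }0\le t\le T\}$.

**Proposition B.1.** *Given $\gamma,\lambda>0$, there is $K$ with the following property. For every sufficiently large $R$, there are $\epsilon_0,C>0$ and an integer $p$ such that, for all large multiples $T$ of $p$ and all $x\in\mathcal A$, some family of at most $Ce^{2\gamma T}$ maps $\chi:Q_K\to H$ satisfies:*

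- *(a) $\|D(S^t\circ\chi)\|\le1$ for $0\le t\le T$, and $\|S^T\circ\chi\|_R\le1$;*
- *(b) every $y\in B_T(x,\epsilon_0/2)$ is within $\eta=\Lambda^{-3T}e^{-\lambda T}$ of some point $\chi(u)$.*

*Proof.* By Lemma B.1, there is $K$ such that, for each $R$, $N_{K,R}(\eta)\le e^{\gamma T}$ for large $T$. Choose $R$, then $p$, then $\epsilon_0$, so that

$$\Lambda^{K/R}\le e^{\gamma/2},\qquad C_0(K,R)\le e^{\gamma p/2},\qquad\Lambda^p(2\sqrt K+1)\epsilon_0<\delta_R.$$

Subdivide the charts until $\|\chi\|_R\le\epsilon_0$. There are now at most $Ce^{\gamma T}$ of them. For each $y\in B_T(x,\epsilon_0/2)$, choose a point $y'$ in their images with $|y'-y|\le\eta$. Let $Y$ be the set of these points. By (7), for large $T$,

$$|S^ty'-S^tx|\le\epsilon_0\qquad(y'\in Y,\ 0\le t\le T).$$

For $t=0,p,2p,\dots,T$, we maintain a family of maps $\chi$ whose images cover $Y$, such that each image meets $Y$ and

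$$\|S^t\circ\chi\|_R\le\epsilon_0,\qquad\|D(S^{t'}\circ\chi)\|\le1\quad(t'\le t).$$

At $t=0$, discard the charts that miss $Y$. At a general step, the image of $S^t\circ\chi$ lies within $(2\sqrt K+1)\epsilon_0$ of $S^tx$. So (7) gives $\|S^{t+j}\circ\chi\|_R\le\Lambda^j\epsilon_0\le1$ for $j\le p$. Apply Lemma A.1 with $M=\Lambda^p$ to

$$f=(S^{t+p}\circ\chi-S^{t+p}x)/\epsilon_0.$$

Replace $\chi$ by those maps $\chi\circ\theta$ whose images meet $Y$. Since $|f|\le1$ on $\chi^{-1}(Y)$, the images still cover $Y$. The earlier derivative bounds persist because $\|D\theta\|\le1$. Each step multiplies the number of maps by at most $C_0\Lambda^{pK/R}\le e^{\gamma p}$, and there are $T/p$ steps. $\square$

*Proof of Theorem 2.2.* Apply the proposition with $\lambda=1$, and fix $\delta>0$. Suppose two points of $B_T(x,\epsilon_0/2)$ are assigned the same map $\chi$ and parameters at distance at most $\delta/2$. By (a) and (7), their orbits stay within $\delta/2+2\Lambda^T\eta<\delta$ up to time $T$, when $T$ is large. Therefore

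$$n\big(T,\delta,\Gamma_{\epsilon_0/2}(x)\big)\le C_\delta e^{2\gamma T}.$$

The left side is nondecreasing in $T$, so it suffices to consider multiples of $p$. Thus $h^*\le2\gamma$ for every $\gamma>0$. $\square$

*Proof of Theorem 2.1.* Fix $0<\lambda<\lambda_k$ and $\gamma>0$. Apply the proposition, taking $R$ so large that also $\lambda K/R\le\gamma$. For large $T$, the set $\mathcal A$ is covered by $e^{(h+\gamma)T}$ sets $B_T(x,\epsilon_0/2)$. This gives at most $Ce^{(h+3\gamma)T}$ charts $F=S^T\circ\chi$ of type $(K,R)$.

Put $\delta=e^{-\lambda T}$. For $y\in\mathcal A$, choose $\chi(u)$ as in (b). By (7), $|S^Ty-F(u)|\le\delta$. By (8) and $\|D\chi\|\le1$,

$$s_{k+1}(DF(u))\le s_{k+1}(DS^T(y))+C\Lambda^{2T}\eta\le2\delta$$

for large $T$. Since $S^T\mathcal A=\mathcal A$, Lemma A.2 gives

$$N_{k,r}(Ce^{-\lambda T})\le Ce^{(h+3\gamma)T}\delta^{-K/R}\le Ce^{(h+4\gamma)T}.$$

Hence the left side of (2) is at most $(h+4\gamma)/\lambda$. Let $\gamma\to0$ and $\lambda\to\lambda_k$. $\square$

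## C Proof of Theorem 3.1

The kernel $\kappa$ has the feature map $\Phi(x)=e^{-|x|^2/2}\bigoplus_{j\ge0}x^{\otimes j}/\sqrt{j!}$. It is smooth, and each derivative is bounded on bounded sets.

**Lemma C.1.** *Let $\Psi$ be the identity or $\Phi$. For every $\gamma>0$ there is $C$ such that, for $0<\epsilon\le1$, the set $\Psi(\mathcal A)$ lies within $\epsilon$ of a linear subspace of dimension at most $C\epsilon^{-\gamma}$.*

*Proof.* Take $\epsilon^{-\gamma/2}$ charts $\sigma$ of type $(K,R)$ from Lemma B.1, with $K/R\le\gamma/2$. We may assume that they lie in a fixed bounded set, so $\|\Psi\circ\sigma\|_R\le C$. By (5), each $\Psi\circ\sigma$ is within $\epsilon$ of $C\epsilon^{-K/R}$ polynomial pieces. The span of all their coefficients has dimension at most $C\epsilon^{-\gamma}$, and $\Psi(\mathcal A)$ lies within $C\epsilon$ of it. Rescale $\epsilon$. $\square$

The weights in (3) minimize

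$$\Big|\Phi(x_t)-\sum_{i\in J_t}w_i\Phi(x_i)\Big|^2+\mu|\mathbf w|^2.$$

Call the minimum $v_t$. We may assume that $N$ is large.

**Few indices have $v_t>\mu$.** By (1), partition $\mathcal A$ into $CN^{\alpha d_B}$ cells of diameter at most $N^{-\alpha}$. Fix a cell, and let $\mathbf G$ be the kernel matrix of the data in it. Let $v_t'\ge v_t$ be the minimum obtained using only earlier points of that cell. Successive Schur complements give

$$\det(\mathbf I+\mathbf G/\mu)=\prod_t(1+v_t'/\mu).$$

So the cell contains at most $\log_2\det(\mathbf I+\mathbf G/\mu)$ indices with $v_t>\mu$.

By Lemma C.1, $\Phi(\mathcal A)$ lies within $\sqrt{\mu/N}$ of a subspace of dimension $M\le CN^{\alpha/2}$. Thus $\mathbf G$ is a sum of two positive semidefinite matrices. One has rank at most $M$ and norm at most $N$, and the other has trace at most $\mu$. Hence

$$\log\det(\mathbf I+\mathbf G/\mu)\le M\log(1+N/\mu)+1\le CN^\alpha.$$

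Summing over the cells gives at most $CN^{\alpha(d_B+1)}$ indices with $v_t>\mu$.

**The error is small when $v_t\le\mu$.** In this case $|\mathbf w|\le1$, so $\sum_i|w_i|\le\sqrt N$. Fix an integer $r\ge(\beta+1)/\alpha$. Lemma C.1 gives an orthogonal projection $\Pi$ of rank $M'\le CN^{1/r}$ such that $|x-\Pi x|\le N^{-\beta-1}$ on $\mathcal A$.

Let $P$ be the Taylor polynomial of degree $r-1$ at $0$ of $b\mapsto e^{|b|^2/2}f(x_t+b)$, and set

$$\tilde f(x_t+b)=e^{-|b|^2/2}P(\Pi b).$$

Then $\tilde f(x_t)=f(x_t)$. For $i\in J_t$ and $b=x_i-x_t$,

$$|\tilde f(x_i)-f(x_i)|\le C|b|^r+C|b-\Pi b|\le CN^{-\beta-1}.$$

In orthonormal coordinates, the functions $e^{-|b|^2/2}b^\nu/\sqrt{\nu!}$ are orthonormal in the reproducing kernel space of $\kappa$. For a unit vector $e$, the polynomial $\langle P(\Pi b),e\rangle$ has at most $(M'+1)^r\le CN$ coefficients, all bounded. So $\langle\tilde f,e\rangle$ has kernel norm at most $C\sqrt N$. The reproducing property now gives

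$$|f(x_t)-\hat f_t|\le C\sqrt N\sqrt{v_t}+CN^{-\beta-1}\sum_i|w_i|\le CN^{-\beta}.\qquad\square$$

## D Proof of Theorem 3.2

The last assertion follows from (1), Theorem 2.2 and the equivalence. Statement 3 trivially implies statement 1.

Suppose statement 1 holds, and let $K$ be the closure of the forward latent orbits. By continuity, $\mathcal D(K)=X$ and $\mathcal D\circ\psi_1=\phi_1\circ\mathcal D$ on $K$. The compact sets $\psi_n(K)$ decrease, and $\mathcal D$ maps each onto $X$. So $\mathcal D$ maps their intersection $K_\infty$ onto $X$. The smooth map $\psi_1$ restricts to a homeomorphism of $K_\infty$, which has a symbolic extension by Theorem 2.2. Composing with $\mathcal D$ proves statement 2.

It remains to show that statement 2 implies statement 3.

### D.1 The oscillator

**Lemma D.1.** *There are a polynomial map $P:\mathbb R^4\times\mathbb R^2\to\mathbb R^4$ with rational coefficients, a compact set $V\subset\mathbb R^4$, and continuous maps $\Theta:V\to\mathbb R/\mathbb Z$ and $e:\mathbb R\to V$ with the following properties. The time-$2\pi$ map $G$ of $\dot y=P(y,\cos t,\sin t)$ is defined on $V$, and*

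$$G(V)\subset V,\qquad\Theta\circ G=6\Theta,\qquad\Theta(e(\xi))=\xi\bmod1.$$

*Proof.* Identify $\mathbb R^4$ with $\mathbb C^2$. Let $V=\{(z,w):1/2\le|z|\le2,\ |w|\le1\}$ and $\vartheta=\arg z/2\pi$. Choose a smooth $q:\mathbb C\to\mathbb C$ equal to $z^6/|z|^6$ for $|z|\ge1/4$, and put $G_0(z,w)=(q(z),0)$.

For small $\epsilon>0$, the map $G_\epsilon(z,w)=(q(z)+\epsilon w,\epsilon z)$ is $C^1$-close to $G_0$ on $V$. It is the invertible complex-linear map $(z,w)\mapsto(\epsilon w,\epsilon z)$ followed by the shear $(z,w)\mapsto(z+q(w/\epsilon),w)$. Each factor is the time-one map of a smooth vector field. Running these fields in succession, with smooth cutoffs in time, makes $G_\epsilon$ the period map of a smooth $2\pi$-periodic field.

Approximate this field in $C^1$, on a large ball times the unit circle, by a rational polynomial $P$. Its period map $G$ can then be made as $C^1$-close to $G_0$ on $V$ as we wish.

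The set $G_0(V)$ lies in the interior of $V$. Also $d\vartheta(DG_0v)=6\,d\vartheta(v)$ and $|DG_0v|=2\pi|d\vartheta(DG_0v)|$. So if $G$ is close enough to $G_0$, then:

- $G(V)\subset V$;
- $\vartheta\circ G=6\vartheta+\zeta\bmod1$ for a continuous real function $\zeta$;
- $DG$ preserves the cone $\{v:|v|\le10\,d\vartheta(v)\}$ and at least doubles $d\vartheta$ on it.

Put $\Xi=\sum_{n\ge0}6^{-n-1}\zeta\circ G^n$ and $\Theta=\vartheta+\Xi\bmod1$. Then $\Theta\circ G=6\Theta$.

Let $c(s)=(e^{2\pi is},0)$ and $\eta(s)=s+\Xi(c(s))$. The function $6^n\eta(s)-\Xi(G^nc(s))$ is a continuous lift of $\vartheta(G^nc(s))$. Since $c'$ lies in the cone, this lift has derivative at least $2^n$. As $\Xi$ is bounded, it follows that $\eta$ is strictly increasing and is a homeomorphism of $\mathbb R$. Take $e=c\circ\eta^{-1}$. $\square$

The vector field $\mathbf g$ acts on $(y,c_1,c_2,\omega,u,a)\in\mathbb R^9$ by

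$$\dot y=\omega P(y,c_1,c_2),\quad\dot c_1=-\omega c_2,\quad\dot c_2=\omega c_1,\quad\dot\omega=0,\quad\dot u=-u,\quad\dot a=0. \tag{10}$$

### D.2 The encoder

We first reduce the alphabet. Choose $q$ so that $2^{q-1}$ is at least the number of letters in a symbolic extension $\pi_0$ of $\phi_1$. Replace each letter by the symbol $2$ followed by its own binary word of length $q-1$. Let $\Sigma\subset\{0,1,2\}^{\mathbb Z}$ consist of all shifts of the coded sequences.

Every element of $\Sigma$ is uniquely the $j$th shift, $0\le j<q$, of the code of a sequence $\sigma$. Map it to $\phi_{j/q}(\pi_0\sigma)$. This defines a symbolic extension $\pi:\Sigma\to X$ of $\phi_\tau$, where $\tau=1/q$. We represent the symbol $b\in\{0,1,2\}$ by the closed arc $I_b=[2b/6,(2b+1)/6]\subset\mathbb R/\mathbb Z$. These arcs are disjoint.

Let $m=4d+3$. We use Ostrand's (1965) theorem in the following form. For every $\delta>0$, there are $m$ finite families of closed subsets of $X$, each of diameter less than $\delta$, such that the sets within each family are disjoint and each point of $X$ is missed by at most $d$ families.

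For $l\ge0$, let *block $l$* be the integer interval $[l^2,(l+m)^2)$, and assign it to copy $l\bmod m$. The blocks of one copy are consecutive. *Stage $j$* consists of the blocks $l=jm+i$ with $0\le i<m$.

We construct continuous functions $\xi_i:X\to\mathbb R$ in stages, starting from zero. At stage $j$, choose Ostrand families $\mathcal U_l$, one for each block of the stage. Take their members so small that any two points $x,x'$ in a member of $\mathcal U_l$, with $l=jm+i$, satisfy

$$|\xi_i(x)-\xi_i(x')|\le6^{-l^2},\qquad|\phi_{n\tau}x-\phi_{n\tau}x'|\le\frac1{j+1}\quad(0\le n\le(l+m)^2). \tag{11}$$

Here $\xi_i$ is the function obtained before this stage.

For each $U\in\mathcal U_l$, choose $x_U\in U$ and $\sigma^U\in\pi^{-1}(x_U)$. Consider the conditions

$$6^n\xi\bmod1\in I_{\sigma_n^U}\qquad\text{for }l^2\le n\le(l+m)^2-3. \tag{12}$$

They prescribe a block of digits in base six. So they hold on a $6^{-l^2}$-periodic family of intervals of length $36\cdot6^{-(l+m)^2}$. Choose the midpoint of one such interval within $6^{-l^2}$ of $\xi_i(x_U)$. By (11) and Tietze's theorem, we can change $\xi_i$ by at most $2\cdot6^{-l^2}$ in supremum norm so that it equals the chosen midpoint on every $U\in\mathcal U_l$.

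The later changes to $\xi_i$ sum to at most $4\cdot6^{-(l+m)^2}$. So the functions converge uniformly, and the limit $\xi_i(x)$ satisfies (12) whenever $x\in U\in\mathcal U_l$ and $l\equiv i\pmod m$.

By the Menger–Nöbeling theorem, choose an embedding $(a_0,\dots,a_{m-1}):X\to\mathbb R^m$. Define $\mathcal E(x)$ by starting copy $i$ of (10) at

$$y=e(\xi_i(x)),\quad(c_1,c_2)=(1,0),\quad\omega=2\pi/\tau,\quad u=1,\quad a=a_i(x).$$

This map is continuous. By Lemma D.1, at time $n\tau$ the variable $y$ of copy $i$ lies in $V$ and satisfies

$$\Theta(y)=6^n\xi_i(x)\bmod1. \tag{13}$$

In particular, the points $Z(x,t)=\psi_t(\mathcal E(x))$, $t\ge0$, have compact closure $K$.

### D.3 The decoder

Call copy $i$ *good* for $(x,n)$ if the block $l$ of that copy containing $n$ satisfies two conditions:

- both endpoints of the block are at distance at least $\sqrt n/2$ from $n$;
- $x$ lies in a member of $\mathcal U_l$.

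For large $n$, at most one perfect square lies within $\sqrt n/2$ of $n$. So at most one copy fails the first condition. The $m$ blocks containing $n$ have consecutive indices and belong to at most two stages. So at most $2d$ copies fail the second condition. In total, at most $2d+1$ copies are not good.

Suppose that $Z(x_\nu,t_\nu)$ and $Z(x'_\nu,t'_\nu)$ converge to the same point, while $\phi_{t_\nu}x_\nu\to p$ and $\phi_{t'_\nu}x'_\nu\to p'$. We show that $p=p'$.

If the limit of the coordinate $u=e^{-t}$ is positive, then $t_\nu$ and $t'_\nu$ have the same finite limit. The coordinates $a_i$ show that $x_\nu$ and $x'_\nu$ also have the same limit. So $p=p'$.

Otherwise both times tend to infinity. The coordinates $(c_1,c_2)$ allow us to write

$$t_\nu=n_\nu\tau+b_\nu,\qquad t'_\nu=n'_\nu\tau+b'_\nu,$$

where $b_\nu$ and $b'_\nu$ tend to the same $b\in(0,\tau]$. The latent flow is continuous, and each $\psi_t$ is injective on the compact set $K$. Hence, for every fixed $j\in\mathbb Z$, the points $Z(x_\nu,(n_\nu+j)\tau)$ and $Z(x'_\nu,(n'_\nu+j)\tau)$ have the same limit.

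Since $m>2(2d+1)$, some copy is good for both $(x_\nu,n_\nu)$ and $(x'_\nu,n'_\nu)$. Pass to a subsequence on which this copy is fixed. Let $\sigma_\nu$ and $\sigma'_\nu$ be the corresponding sequences $\sigma^U$, shifted by $n_\nu$ and $n'_\nu$ respectively. By (11),

$$|\pi\sigma_\nu-\phi_{n_\nu\tau}x_\nu|\to0,\qquad|\pi\sigma'_\nu-\phi_{n'_\nu\tau}x'_\nu|\to0.$$

By (12), (13) and the disjointness of the arcs, $\sigma_\nu$ and $\sigma'_\nu$ eventually agree at each fixed position $j$. Uniform continuity of $\pi$ gives $|\pi\sigma_\nu-\pi\sigma'_\nu|\to0$. Applying $\phi_b$ yields $p=p'$.

It follows that the closure of $\{(Z(x,t),\phi_tx):x\in X,\ t\ge0\}$ in $K\times X$ is the graph of a map $\mathcal D:K\to X$. The graph is compact, so the map is continuous. Dugundji's extension theorem extends it to a continuous map $\mathbb R^{9m}\to H$, and (4) holds by construction. $\square$
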